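\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,bm}
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\LL}{\mathbb{L}}

\begin{document}

\title{Primary Control Effort under Colored Noise at Constant Damping-to-Inertia Ratio: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tyloo and Jacquod computed the mean primary control effort of a power grid driven by exponentially correlated noise, for linearized swing dynamics about a stable synchronous state with constant damping-to-inertia ratio. We prove their formula without computing the response to the noise, evaluating a spectral integral or solving a Lyapunov equation. The effort of a network mode equals the power injected into it, and that power is found by substituting one growing exponential into the equation of motion. The argument uses only second moments and gives the finite-time error at no extra cost. For Gaussian noise we also complete their sketch of the decay of the variance. Finally, the same argument gives the total mean dissipation for arbitrary inertias. It also shows, on a two-node grid, that the effort at long correlation times can depend on inertia at leading order when the ratio is not constant.
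\end{abstract}

\section{Introduction}
\IEEEPARstart{W}{ind} and solar plants feed fluctuating power into the grid and bring little rotating mass with them. How hard frequency control must then work is commonly measured by quadratic performance metrics. These have been calculated for white noise and pulses~\cite{Poo17}, for steps~\cite{Pag17,Pag19} and for colored noise~\cite{Col18,Tyl20,Pag24}. The main theorem of Tyloo and Jacquod~\cite[Prop.~4.1]{Tyl20} treats one such metric, the primary control effort, for linearized dynamics with constant damping-to-inertia ratio. It expresses the mean effort under exponentially correlated noise as a sum over network modes. Inertia controls this sum when the correlation time $\tau_0$ is short, and drops out of its leading term when $\tau_0$ is long.

The formula is much simpler than its derivations. Reference~\cite{Tyl20} writes each mode as a double time integral involving its characteristic roots, which is then differentiated, squared, averaged and integrated. Reference~\cite{Pag24} proceeds similarly for reduced networks. Reference~\cite{Col18} adds the noise to the state and solves a Lyapunov equation by diagonalizing the enlarged system. A single mode is a damped oscillator under colored noise, a well-studied problem~\cite{Mas93,Men13,San17,Cap21} whose stationary mean square velocity is known, for instance from the full covariance matrix of position, velocity and force~\cite{Cap21}. The work closest to ours is that of Sandford, Grosberg and Joanny~\cite[App.~B]{San17}. They equate dissipated and injected power, and then obtain the stationary dissipation as a Fourier integral of the velocity spectrum, a rational function with a denominator of degree six.

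In this note we keep the modal decomposition of~\cite{Tyl20} and the classical power balance used in~\cite{San17}, and we remove the calculation that follows them. The correlation between the present noise and the past motion obeys the equation of motion with a deterministic force proportional to $e^{s/\tau_0}$. The answer can be read off from the response to that force. Exploiting exponential correlations in this way is akin to the differentiation formula of Shapiro and Loginov~\cite{Sha78}, which we do not need to invoke. We recover the theorem of~\cite{Tyl20} with both of its corollaries and its finite-time error, without assuming that the noise is Gaussian. No result of~\cite{Tyl20} is used.

Section~\ref{sec:not} fixes the notation. Section~\ref{sec:model} reduces the grid to oscillators and gives the key argument. Section~\ref{sec:effort} deduces the theorem and then treats the variance. Section~\ref{sec:het}, which the theorem does not rely on, applies the argument to heterogeneous grids. Section~\ref{sec:concl} concludes.

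\section{Mathematical Notation}\label{sec:not}
We write $\bm v^\top$ for the transpose of $\bm v$, $\bm 1=(1,\dots,1)^\top$, and $\hat e^i$ for the $i$-th unit vector. An overline always denotes the expectation over the noise, and $(h*f)(t)=\int_0^t h(s)f(t-s)\,\dd s$. Constants in $\OO(\cdot)$ may depend on the parameters of the grid and of the noise, but not on time.

Differential equations with random forcing are understood in mean square, so that expectations commute with time derivatives and integrals. For noise with continuous paths, such as the Gaussian noise of~\cite{Tyl20}, variation of constants shows that this solution agrees with the pathwise one.

\section{Power Grids as Randomly Driven Oscillators}\label{sec:model}
\subsection{Linearized swing dynamics}
Consider $n\ge2$ nodes with inertias $m_i\ge0$ and dampings $d_i>0$, and let $\bm M={\rm diag}\{m_i\}$ and $\bm D={\rm diag}\{d_i\}$. Near a stable synchronous state, the angle deviations $\delta\bm\theta$ and the frequencies $\bm\omega=\delta\dot{\bm\theta}$ obey
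\begin{equation}\label{eq:swing}
\bm M\dot{\bm\omega}+\bm D\bm\omega+\LL\,\delta\bm\theta=\delta\bm P(t).
\end{equation}
The weighted Laplacian $\LL$ is symmetric and positive semidefinite, and its kernel is spanned by $\bm 1$. As in~\cite{Tyl20}, the system starts \emph{from rest}, meaning $\delta\bm\theta(0)=0$ and $\bm M\bm\omega(0)=0$. The disturbance has mean zero and
\begin{equation}\label{eq:noise}
\overline{\delta P_i(t)\,\delta P_j(s)}=\delta_{ij}\,\delta P_{0i}^2\,e^{-|t-s|/\tau_0},
\end{equation}
where $\tau_0>0$, and $\delta P_{0i}=0$ at undisturbed nodes.

\subsection{Modes for constant damping-to-inertia ratio}
Suppose that $\bm M=\gamma^{-1}\bm D$, where the inertialess case $\gamma^{-1}=0$ is allowed. The symmetric matrix $\bm D^{-1/2}\LL\bm D^{-1/2}$ has orthonormal eigenvectors $\bm u_\alpha^D$ with eigenvalues $0=\lambda_1^D<\lambda_2^D\le\dots\le\lambda_n^D$, and $\bm u_1^D=\bm D^{1/2}\bm 1/(\sum_jd_j)^{1/2}$. Set
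\[
c_\alpha=(\bm u_\alpha^D)^\top\bm D^{1/2}\delta\bm\theta,\qquad
f_\alpha=(\bm u_\alpha^D)^\top\bm D^{-1/2}\delta\bm P .
\]
Multiplying Eq.~\eqref{eq:swing} by $(\bm u_\alpha^D)^\top\bm D^{-1/2}$ gives
\begin{equation}\label{eq:mode}
\gamma^{-1}\ddot c_\alpha+\dot c_\alpha+\lambda_\alpha^Dc_\alpha=f_\alpha .
\end{equation}
By Eq.~\eqref{eq:noise}, $\overline{f_\alpha(t)f_\alpha(s)}=\sigma_\alpha^2e^{-|t-s|/\tau_0}$ with
\begin{equation}\label{eq:sigma}
\sigma_\alpha^2=\sum_i\delta P_{0i}^2\,(u_{\alpha,i}^D)^2\,d_i^{-1}.
\end{equation}

\subsection{Power dissipated by one oscillator}
\begin{prop}\label{prop:osc}
\itshape Let $m\ge0$ and $d,k>0$, and let $x$ be the solution from rest of
\begin{equation}\label{eq:osc}
m\ddot x+d\dot x+kx=f,
\end{equation}
where $\overline{f(t)f(s)}=\sigma^2e^{-|t-s|/\tau_0}$. With $Z=k\tau_0+d+m/\tau_0$,
\begin{equation}\label{eq:diss}
\frac1T\int_0^Td\,\overline{\dot x^2}\,\dd t=\frac{\sigma^2}{Z}+\OO(1/T).
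\end{equation}
\end{prop}

\begin{IEEEproof}
The roots of $mz^2+dz+k$ have negative real parts, so unforced solutions and their derivatives decay exponentially. Hence $x$ and $m\dot x$ are each of the form $h*f$ with $h$ integrable. Since $\overline{(h*f)^2}\le\sigma^2(\int_0^\infty|h|)^2$, the energy $E=(m\dot x^2+kx^2)/2$ has bounded mean.

First multiply Eq.~\eqref{eq:osc} by $\dot x$, average and integrate:
\begin{equation}\label{eq:balance}
\int_0^Td\,\overline{\dot x^2}\,\dd t=\int_0^T\overline{f\dot x}\,\dd t-\overline{E(T)} .
\end{equation}

Next fix $t$, multiply Eq.~\eqref{eq:osc} at time $s\le t$ by $e^{t/\tau_0}f(t)$, and average. On $[0,t]$, the function $y(s)=e^{t/\tau_0}\,\overline{f(t)x(s)}$ is thus the solution from rest of
\[
m\ddot y+d\dot y+ky=\sigma^2e^{s/\tau_0}.
\]
This problem does not involve $t$. By substitution, its solution is $(\sigma^2/Z)\,\tau_0e^{s/\tau_0}$ plus a fixed unforced solution. Therefore
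\[
\overline{f(t)\dot x(t)}=e^{-t/\tau_0}\,\dot y(t)=\sigma^2/Z+\OO(e^{-t/\tau_0}).
\]
Inserting this into Eq.~\eqref{eq:balance} gives Eq.~\eqref{eq:diss}.
\end{IEEEproof}

\textit{Remark 1: The denominator $Z$ is the impedance $mz+d+k/z$ of the oscillator at the real point $z=1/\tau_0$. A growing exponential cannot resonate with a damped oscillator, and the characteristic roots are never computed. Underdamped, critically damped, overdamped and inertialess modes are therefore all covered at once.}

\section{Dynamical Parameters and Primary Control Effort}\label{sec:effort}
\subsection{Mean effort}
Let $\dot\Delta=\sum_id_i\omega_i/\sum_id_i$ be the weighted mean frequency. The primary control effort of~\cite{Tyl20} is
\begin{equation}\label{eq:P}
\PP(T)=\frac1T\int_0^T(\bm\omega-\dot\Delta\bm 1)^\top\bm D\,(\bm\omega-\dot\Delta\bm 1)\,\dd t ,
\end{equation}
and $\overline{\PP^\infty}$ denotes the limit of $\overline{\PP(T)}$ as $T\to\infty$. The next three statements contain Proposition~4.1, Corollaries~1 and~2, and Remark~3 of~\cite{Tyl20}.

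\begin{prop}\label{prop:main}
\itshape Let $\bm M=\gamma^{-1}\bm D$ with $\gamma^{-1}\ge0$, and let Eq.~\eqref{eq:swing} be driven from rest by any noise satisfying Eq.~\eqref{eq:noise}. Then $\overline{\PP(T)}=\overline{\PP^\infty}+\OO(1/T)$, with
\begin{equation}\label{eq:main}
\overline{\PP^\infty}=\sum_{\alpha\ge2}
\frac{\sum_i\delta P_{0i}^2\,(u_{\alpha,i}^D)^2\,d_i^{-1}}
{\lambda_\alpha^D\tau_0+1+\gamma^{-1}\tau_0^{-1}} .
\end{equation}
\end{prop}

\begin{cor}\label{cor:short}
\itshape If in addition $\gamma^{-1}>0$, then
\begin{equation}\label{eq:short}
\overline{\PP^\infty}=\frac{\tau_0}{1+\varepsilon}\sum_i\delta P_{0i}^2\Big(\frac1{m_i}-\frac1{\sum_jm_j}\Big)
\end{equation}
with $0\le\varepsilon\le\gamma\tau_0(1+\lambda_n^D\tau_0)$. Thus $\varepsilon$ is small for short correlation times, $\tau_0\ll\gamma^{-1},1/\lambda_n^D$.
\end{cor}

\begin{cor}\label{cor:long}
\itshape Under the assumptions of Proposition~\ref{prop:main},
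\begin{equation}\label{eq:long}
\overline{\PP^\infty}=\frac{\tau_0^{-1}}{1+\varepsilon'}\sum_{\alpha\ge2}
\frac{\sum_i\delta P_{0i}^2\,(u_{\alpha,i}^D)^2\,d_i^{-1}}{\lambda_\alpha^D}
\end{equation}
with $0\le\varepsilon'\le(1+\gamma^{-1}\tau_0^{-1})/(\lambda_2^D\tau_0)$. Thus $\varepsilon'$ is small for long correlation times, $\tau_0\gg\gamma^{-1},1/\lambda_2^D$.
\end{cor}

\begin{IEEEproof}
We have $\bm D^{1/2}\bm\omega=\sum_\alpha\dot c_\alpha\bm u_\alpha^D$, and the term $\alpha=1$ equals $\dot\Delta\,\bm D^{1/2}\bm 1$. The integrand of Eq.~\eqref{eq:P} is therefore $\sum_{\alpha\ge2}\dot c_\alpha^2$. Apply Proposition~\ref{prop:osc} to Eq.~\eqref{eq:mode}, with $(m,d,k,\sigma)=(\gamma^{-1},1,\lambda_\alpha^D,\sigma_\alpha)$, and sum over $\alpha\ge2$. This proves Proposition~\ref{prop:main}.

For Corollary~\ref{cor:long}, factor $\lambda_\alpha^D\tau_0$ out of each denominator in Eq.~\eqref{eq:main}. For Corollary~\ref{cor:short}, factor out $\gamma^{-1}\tau_0^{-1}$ instead, and use $\sum_{\alpha\ge2}(u_{\alpha,i}^D)^2=1-d_i/\sum_jd_j$ and $d_i=\gamma m_i$. All terms are nonnegative, so termwise bounds on the remaining factors give the bounds on $\varepsilon$ and $\varepsilon'$.
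\end{IEEEproof}

\textit{Remark 2: Any other square-integrable initial state adds an exponentially decaying term to each $\dot c_\alpha$ with $\alpha\ge2$. By the Cauchy--Schwarz inequality, this changes $\overline{\PP(T)}$ by only $\OO(1/T)$.}

\subsection{Fluctuations of the effort}
The proof of the main theorem is now complete. Its companion statement on the variance~\cite[Prop.~4.2]{Tyl20} comes with a sketch based on Gaussian pairings. We follow that idea and supply the estimates.

\begin{prop}\label{prop:var}
\itshape In the setting of Proposition~\ref{prop:main}, let the noise be Gaussian and not identically zero. Then ${\rm var}[\PP(T)]=C/T+\OO(1/T^2)$ for a constant $C>0$.
\end{prop}

\begin{IEEEproof}
Throughout, $\alpha,\beta\ge2$. Put $K_{\alpha\beta}(t,t')=\overline{\dot c_\alpha(t)\dot c_\beta(t')}$. Centered jointly Gaussian variables satisfy ${\rm cov}(X^2,Y^2)=2(\overline{XY})^2$~\cite{Iss18}, so
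\begin{equation}\label{eq:wick}
T^2\,{\rm var}[\PP(T)]=2\sum_{\alpha,\beta}\int_0^T\!\!\int_0^TK_{\alpha\beta}(t,t')^2\,\dd t\,\dd t' .
\end{equation}
By variation of constants, $\dot c_\alpha(t)=\int_{[0,t]}f_\alpha(t-s)\,g_\alpha(\dd s)$. The signed measure $g_\alpha$ consists of an exponentially decaying density and, if $\gamma^{-1}=0$, a unit mass at $0$. Choose $0<\kappa\le1/\tau_0$ such that $\int e^{3\kappa s}|g_\alpha|(\dd s)<\infty$ for all $\alpha$. With $S_{\alpha\beta}=\overline{f_\alpha(0)f_\beta(0)}$, the covariance $K_{\alpha\beta}(t,t')$ equals
\[
S_{\alpha\beta}\iint_{[0,t]\times[0,t']}e^{-|t-t'-s+s'|/\tau_0}\,g_\alpha(\dd s)\,g_\beta(\dd s').
\]
Let $R_{\alpha\beta}(t-t')$ be the same expression integrated over $[0,\infty)^2$.

The exponential is at most $e^{-\kappa|t-t'|+\kappa(s+s')}$, so $R_{\alpha\beta}(v)=\OO(e^{-\kappa|v|})$. Outside the rectangle we have $s+s'\ge\min(t,t')$. Since $|t-t'|=t+t'-2\min(t,t')$, the exponential there is at most $e^{-\kappa(t+t')+3\kappa(s+s')}$. Hence
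\[
K_{\alpha\beta}(t,t')=R_{\alpha\beta}(t-t')+\OO(e^{-\kappa(t+t')}).
\]
The right-hand side of Eq.~\eqref{eq:wick} is therefore
\[
2\sum_{\alpha,\beta}\int_{-T}^T(T-|v|)\,R_{\alpha\beta}(v)^2\,\dd v+\OO(1)=CT+\OO(1),
\]
where $C=2\sum_{\alpha,\beta}\int_{\mathbb R}R_{\alpha\beta}^2$. Finally $C>0$, because each $R_{\alpha\beta}$ is continuous and $\sum_\alpha R_{\alpha\alpha}(0)=\overline{\PP^\infty}$, which is positive by Eq.~\eqref{eq:main}.
\end{IEEEproof}

\section{Heterogeneous Grids}\label{sec:het}
\subsection{Total dissipation}
The two multiplications in the proof of Proposition~\ref{prop:osc} can be applied directly to Eq.~\eqref{eq:swing}. If the mean frequency is not subtracted from the metric, no homogeneity assumption is needed.

\begin{prop}\label{prop:het}
\itshape Let $m_i\ge0$ and $d_i>0$ be arbitrary, and put $\bm Z=\tau_0\LL+\bm D+\bm M/\tau_0$. Under noise satisfying Eq.~\eqref{eq:noise}, the solution from rest of Eq.~\eqref{eq:swing} obeys
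\begin{equation}\label{eq:het}
\frac1T\int_0^T\overline{\bm\omega^\top\bm D\bm\omega}\,\dd t
=\sum_i\delta P_{0i}^2\,(\bm Z^{-1})_{ii}+\OO(1/T).
\end{equation}
\end{prop}

\begin{IEEEproof}
Let $\bm\xi$ consist of $\delta\bm\theta$ modulo $\bm 1$ and of the $\omega_i$ with $m_i>0$. The other frequencies are $\omega_i=(\delta\bm P-\LL\delta\bm\theta)_i/d_i$, so Eq.~\eqref{eq:swing} takes the form $\dot{\bm\xi}=\bm A\bm\xi+\bm B\,\delta\bm P$. The energy $E=(\bm\omega^\top\bm M\bm\omega+\delta\bm\theta^\top\LL\delta\bm\theta)/2$ is a positive definite quadratic form in $\bm\xi$, and
\begin{equation}\label{eq:Edot}
\dot E=\delta\bm P^\top\bm\omega-\bm\omega^\top\bm D\bm\omega .
\end{equation}
Without forcing, $E$ cannot increase, so $\bm A$ has no eigenvalue with positive real part. An eigenvalue on the imaginary axis would give a nonzero periodic or constant $\bm\xi$. Along it $E$ would be constant, forcing $\bm\omega\equiv0$, then $\LL\delta\bm\theta=0$, and so $\bm\xi=0$, a contradiction. Thus $\bm\xi$ and $\bm\omega$ decay exponentially without forcing, and with forcing $\overline E$ is bounded as before.

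For $s\le t$, the vector $e^{t/\tau_0}\,\overline{\delta P_i(t)\,\delta\bm\theta(s)}$ is the solution from rest of Eq.~\eqref{eq:swing} with forcing $\delta P_{0i}^2e^{s/\tau_0}\hat e^i$. Since $\bm Z$ is positive definite, this is $\delta P_{0i}^2\tau_0e^{s/\tau_0}\bm Z^{-1}\hat e^i$ plus a fixed unforced solution. Hence
\[
\overline{\delta P_i(t)\,\omega_i(t)}=\delta P_{0i}^2(\bm Z^{-1})_{ii}+\OO(e^{-t/\tau_0}).
\]
Averaging and integrating Eq.~\eqref{eq:Edot} gives Eq.~\eqref{eq:het}.
\end{IEEEproof}

\textit{Remark 3: The integrand of Eq.~\eqref{eq:P} equals $\bm\omega^\top\bm D\bm\omega-\dot\Delta^2\sum_id_i$. For the effort $\overline{\PP(T)}$ itself, Eq.~\eqref{eq:het} is therefore only an upper bound.}

\subsection{A generator and a load}
Tyloo and Jacquod conjectured that the leading term of Eq.~\eqref{eq:long} remains valid when $d_i/m_i$ is not constant, and found good numerical agreement on two large grids~\cite{Tyl20}. Read as an exact asymptotic statement about every grid, the conjecture is false.

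\begin{prop}\label{prop:two}
\itshape Let $n=2$, $\LL_{12}=-b<0$, $d_1=d_2=d$, $m_1=m>0$ and $m_2=0$. Let the noise of Eq.~\eqref{eq:noise} act on node $1$ only. With $\rho=1+mb/d^2$,
\begin{equation}\label{eq:two}
\overline{\PP^\infty}=\frac{\delta P_{01}^2}{2\rho\,(2b\tau_0+\rho d+m/\tau_0)} .
\end{equation}
\end{prop}

\begin{IEEEproof}
Put $x=\delta\theta_1-\delta\theta_2$. The equation at node $2$ gives $\omega_2=bx/d$, so $\omega_1=\dot x+bx/d$. The equation at node $1$ becomes
\[
m\ddot x+\rho d\,\dot x+2bx=\delta P_1 ,
\]
with $x(0)=\dot x(0)=0$. The integrand of Eq.~\eqref{eq:P} is $d\dot x^2/2$, and Proposition~\ref{prop:osc} gives Eq.~\eqref{eq:two}.
\end{IEEEproof}

As $\tau_0\to\infty$, Eq.~\eqref{eq:two} is asymptotic to $\delta P_{01}^2/(4\rho b\tau_0)$. Here $\lambda_2^D=2b/d$ and $(u_{2,1}^D)^2=1/2$, so the leading term of Eq.~\eqref{eq:long} is $\delta P_{01}^2/(4b\tau_0)$. The two differ by the factor $\rho$, which grows without bound with the inertia. This does not rule out Eq.~\eqref{eq:long} as a good approximation on large grids.

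\section{Conclusion}\label{sec:concl}
For linearized swing dynamics with constant damping-to-inertia ratio and exponentially correlated noise, the formula of Tyloo and Jacquod follows from two multiplications of the mode equation, one by the velocity and one by the present value of the noise. Each nonzero mode contributes its noise variance divided by its impedance at $1/\tau_0$. For arbitrary inertias the same reasoning gives the total mean dissipation. For the effort measured relative to the mean frequency, the assumption of a constant ratio cannot simply be dropped, even at long correlation times.

\end{document}
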